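# Hardness of Probabilistic Trajectory Optimization via Moment Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*— Probabilistic differential dynamic programming (PDDP) replaces the expected cost of a Gaussian process (GP) model by a moment-matched cost and descends to a stationary point of the latter. We show that this replacement can make an easy problem intractable. Finding an approximate stationary point of the moment-matched cost that is no worse than the initial control sequence is PLS-complete. This holds with 12 states, two controls, quadratic costs, a squared exponential kernel with fixed hyperparameters, a fixed small noise level, and polynomially many constructed training points. It persists for a control weight polynomial in the horizon $H$, at which the exact expected cost of the same Markov model is strongly convex with condition number at most three. Without any complexity assumption, we also give instances on which PDDP with a halving line search needs $2^{H^c}$ iterations to reach a constant gradient tolerance, where $c>0$ is a constant. The proofs make the predicted variances execute a program.**

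***Index Terms*— Computational complexity, dynamic programming, Gaussian processes (GPs), moment matching, trajectory optimization.**

## I. Introduction

Planning with a learned probabilistic model requires predictions many steps ahead. For GP models with a squared exponential kernel, the next-state mean and covariance have closed forms when the current state is Gaussian [2], [3]. Moment matching keeps these two moments and repeats the calculation. Pan, Boutselis, and Theodorou [1] combine this recursion with differential dynamic programming (DDP) [4]. Their Theorem 1 states that the resulting method, PDDP, converges to a stationary point from any initialization, under positive definiteness and compactness assumptions. It gives no global rate.

There are reasons to hope for a rate polynomial in the horizon. Noise smooths the expected cost, even when the underlying dynamics are chaotic. Parmas *et al.* [5] also found experimentally that a particle version of moment matching removes the exploding gradients of ordinary rollouts.

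In this paper, we show that there is no such rate, and that the Gaussian approximation is the cause. We use 12 states and two controls. The posterior mean of the state increment is a constant plus a nonlinearity that is as small as desired, and the noise level is fixed accordingly. Our results are as follows.

1) The moment-matched cost can encode any bounded, smooth, efficiently computable function of two variables (Theorem 1).
2) Finding an approximate stationary point that is no worse than the starting point is PLS-complete. Minimizing the cost to a small constant additive error is NP-hard (Theorem 2).
3) Unconditionally, PDDP with a halving line search can need $2^{H^c}$ iterations to reach a constant gradient tolerance (Theorem 3).

For the exact expected cost of the same Markov models, a standard sampling method finds an approximate stationary point with polynomially many rollouts. All the lower bounds hold even when the control weight makes that cost strongly convex.

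Section II formulates the problem. Section III compares the sensitivities of the two costs. Section IV gives the construction, and Section V derives the lower bounds and relates them to earlier work. Section VI concludes.

## II. Preliminaries

### A. Problem Formulation

Let $x\in\mathbb R^{12}$, $u\in\mathbb R^2$, and $\tilde x=(x,u)\in\mathbb R^d$ with $d=14$. The coordinates of the state increment have independent GP priors with constant mean $a\in\mathbb R^{12}$ and kernel $\mathsf k(\tilde x,\tilde x')=e^{-\|\tilde x-\tilde x'\|^2/2}$. The noise variance $\sigma^2$ is fixed.

Given training inputs $X$, targets $Y$, and Gram matrix $K$, let $\mathsf k_{\tilde x}=\mathsf k(X,\tilde x)$. The posterior mean is $a+f$ and the posterior variance is $s^2$, where

$$f(\tilde x)^{\mathsf T}=\mathsf k_{\tilde x}^{\mathsf T}(K+\sigma^2I)^{-1}(Y-\mathbf 1a^{\mathsf T}),\qquad s^2(\tilde x)=1-\mathsf k_{\tilde x}^{\mathsf T}(K+\sigma^2I)^{-1}\mathsf k_{\tilde x}.$$

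The one-step predictions define the Markov model

$$x_{k+1}=x_k+a+f(x_k,u_k)+\sqrt{\sigma^2+s^2(x_k,u_k)}\;\xi_k,\qquad x_1=0,\tag{1}$$

with independent $\xi_k\sim\mathcal N(0,I)$.

The task is to track the line $(k-1)a$. We measure the state relative to this line from now on. Then (1) takes the form

$$x_{k+1}=x_k+f_k(x_k,u_k)+\sqrt{\varsigma_k(x_k,u_k)}\;\xi_k.\tag{2}$$

For $U=(u_1,\dots,u_{H-1})$, the *exact cost* is

$$J^\circ(U)=\mathbb E\sum_{k=1}^H\|x_k\|^2+\rho\|U\|^2 .$$

Moment matching starts from $(\mu_1,\Sigma_1)=(0,0)$. It defines $(\mu_{k+1},\Sigma_{k+1})=\mathcal F_k(\mu_k,\Sigma_k,u_k)$ as the exact mean and covariance of (2) when $x_k\sim\mathcal N(\mu_k,\Sigma_k)$. PDDP minimizes the *belief cost*

$$J(U)=\sum_{k=1}^H\big(\|\mu_k\|^2+\operatorname{tr}\Sigma_k\big)+\rho\|U\|^2.\tag{3}$$

### B. Definitions

*Definition 1:* An *instance* consists of rational $X,Y,a$, a horizon $H$ written in unary, and an integer $\rho\in[1,H^6]$. For $0<\delta\le1$, it is *$\delta$-regular* if $f$ and its partial derivatives up to order five are bounded by $\delta$.

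The derivatives of $s^2$ of each fixed order are bounded by absolute constants. Indeed, $s^2=\langle\Phi,\Pi\Phi\rangle$, where $\Phi$ is the feature map of $\mathsf k$ and $0\preceq\Pi\preceq I$.

*Definition 2:* BELIEF-STATIONARY is the following problem. Given an instance promised to be $\delta$-regular, find $U$ with
$$J(U)\le J(0)\qquad\text{and}\qquad\|\nabla J(U)\|\le1 .$$

Any descent method that starts at zero and converges to a stationary point solves this problem.

PLS is the class of local search problems with a polynomial-time objective and improvement step [9]. We call a problem PLS-complete if it is equivalent, under polynomial-time search reductions, to a complete problem of that class. We use one external hardness result.

*Fact 1 (Hollender and Zampetakis [8, Thm. 3.1]):* Let $G:\mathbb R^2\to\mathbb R$ and $\nabla G$ be given by polynomial-time Turing machines, and let $B_0,L_0,\epsilon_0>0$ be given in binary. Finding $y$ with $\|\nabla G(y)\|\le\epsilon_0$ is PLS-hard, even under the promise that $|G|\le B_0$ and that $\nabla G$ is $L_0$-Lipschitz.

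*Definition 3:* A function $g\in C^1(\mathbb R^2)$ has *size $p$* if $|g|\le1/2$, its gradient is $2^p$-Lipschitz, and it comes with an evaluation algorithm of description length at most $p$. The algorithm must return $g$ and $\nabla g$ at $m$-bit points to accuracy $2^{-m}$, in time bounded by a fixed polynomial in $p+m$.

Fix $\delta$. We take $1/\sigma^2$ to be a sufficiently large integer and put
$$\tau=2\sigma^2,\qquad\lambda=1+\tau.$$
Positive constants $c,C$ may change between occurrences and may depend on $\delta$ and $\sigma$. Constants in $O(\tau)$ are absolute. The parameters $p$ and $H$ are taken sufficiently large.

## III. Sensitivity of Exact and Approximate Inference

### A. Exact Cost

The following is a standard consequence of likelihood-ratio differentiation [10] and stochastic gradient descent [11].

*Proposition 1:* Every $\delta$-regular instance satisfies $\|\nabla^2J^\circ-2\rho I\|\le CH^4$. In particular, $\rho I\preceq\nabla^2J^\circ\preceq3\rho I$ when $\rho\ge H^5$. For every admissible $\rho$, $\operatorname{poly}(H,1/\epsilon)$ rollouts suffice to find, with probability $0.99$, a point with $J^\circ(U)\le J^\circ(0)$ and $\|\nabla J^\circ(U)\|\le\epsilon$.

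*Proof:* The state cost $\mathcal C=\sum_k\|x_k\|^2$ has $L^4$ norm at most $CH^3$. Let $\ell$ be the log density of a trajectory. Its first two derivatives in $u_k$ are quadratic polynomials in $\xi_k$ with bounded coefficients, and mixed derivatives between different times vanish. Along a unit direction in $U$, the $L^4$ norms of $\ell'$ and $\ell''$ are therefore at most $C\sqrt H$ and $C$. The identity $(\mathbb E\mathcal C)''=\mathbb E[\mathcal C(\ell'^2+\ell'')]$ gives the Hessian bound.

The unbiased gradient estimator $\mathcal C\nabla\ell+2\rho U$ has polynomial variance, uniformly in $U$. Average it to accuracy $\epsilon/4$, and stop if the estimate has norm at most $3\epsilon/4$. Otherwise take a gradient step of size $1/\Lambda_0$, where $\Lambda_0=2\rho+CH^4$. Each step lowers $J^\circ$ by at least $\epsilon^2/(11\Lambda_0)$, and $0\le J^\circ(0)\le CH^3$. Chebyshev's inequality and a union bound finish the proof. □

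### B. Belief Dynamics

*Lemma 1:* In (2), suppose that $f_k$ is bounded in $C^5$ and $\varsigma_k\ge\sigma^2$ is bounded in $C^4$, both by constants.

1) We have $\|\mu_k\|\le CH$ and $\|\Sigma_k\|\le CH^2$. On such beliefs, the first two derivatives of $\mathcal F_k$ are bounded by $CH^2$. Hence $J-\rho\|U\|^2$ has gradient and Hessian bounded by $2^{CH\log H}$.
2) The matrices $A_k=\partial\mu_{k+1}/\partial\mu_k$ satisfy $\|A_k\cdots A_j\|\le CH$ for $2\le j\le k$.

*Proof:* Both $\|\mu_k\|$ and $\sqrt{\operatorname{tr}\Sigma_k}$ grow by at most $C$ per step. Gaussian integration by parts gives $\operatorname{Cov}(f_k,x)=\mathbb E[D_xf_k]\Sigma$. Thus $\mathcal F_k$ is a polynomial in the Gaussian averages of $f_k$, $f_kf_k^{\mathsf T}$, $D_xf_k$, and $\varsigma_k$, with coefficients affine in $(\mu,\Sigma)$. Part 1 follows from the chain rule and the identities $\partial_\mu\mathbb E\phi=\mathbb E\nabla\phi$ and $\partial_\Sigma\mathbb E\phi=\frac12\mathbb E\nabla^2\phi$.

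The same integration by parts gives
$$\Sigma_{k+1}-A_k\Sigma_kA_k^{\mathsf T}=\operatorname{Cov}(x_{k+1}-A_kx_k)\succeq\sigma^2I.$$
Iterating, we obtain $\sigma^2\|A_k\cdots A_j\|^2\le\|\Sigma_{k+1}\|$. □

*Remark 1:* By part 2, exponential sensitivity cannot pass through the means alone. A hard instance must use the covariance.

## IV. Computation in Gaussian Belief Space

We first construct a time-varying system
$$x_{k+1}=x_k+\hat f_k(x_k,u_k)+\sqrt\nu\,\xi_k,\qquad \nu\in[\sigma^2,\sigma^2+\sigma^4],\tag{4}$$
and then realize it by one time-invariant GP. All constants and step counts are independent of $\nu$.

### A. Variances as Registers

The twelfth coordinate has zero drift. For $i\le11$, the $i$th component of $\hat f_k$ will be odd in $x^i$, even in the other state coordinates, and independent of $x^{12}$. By reflection symmetry, the beliefs have zero mean and diagonal covariance. We call $z_i=\Sigma_{ii}-1$ the $i$th *register*.

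To update register $i$ using register $j\ne i$, give coordinate $i$ the drift $\phi_\theta(x^i,x^j)$, where
$$\phi_\theta(x,x')=\theta_1\sin x+\theta_2\sin2x+\sin x\,\big[\theta_3(\cos x'-e^{-1/2})+\theta_4(\cos2x'-e^{-2})\big].$$
For independent $x\sim\mathcal N(0,1+z)$ and $x'\sim\mathcal N(0,1+z')$, the new register value is
$$T_\theta(z,z')=z+\nu+2\mathbb E[x\phi_\theta]+\mathbb E[\phi_\theta^2].$$
This extends to an entire function of $(z,z')$.

*Lemma 2:* For real $c_0,\dots,c_3$ of modulus at most $\tau$, there is $\theta=O(\tau)$ such that, for complex $|z|,|z'|\le1$,
$$T_\theta(z,z')=c_0+(1+c_1)z+c_2z'+c_3z'^2+O(|z|^2+|zz'|+|z'|^3).\tag{5}$$
It can be computed to $m$ bits in time polynomial in $m$. If $c_2=c_3=0$, then $\theta_3=\theta_4=0$, so $T_\theta$ depends only on $z$.

*Proof:* We have $\mathbb E[x\sin jx]=j(1+z)e^{-j^2(1+z)/2}$ and $\mathbb E\cos jx'=e^{-j^2(1+z')/2}$. Matching the four Taylor coefficients gives
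$$\mathcal A\theta+\mathcal Q(\theta)=(c_0-\nu,c_1,c_2,c_3).$$
Here $\mathcal Q$ is a fixed homogeneous quadratic map, and $\mathcal A$ is block diagonal with blocks
$$\begin{bmatrix}2e^{-1/2}&4e^{-2}\\ e^{-1/2}&-4e^{-2}\end{bmatrix},\qquad 2e^{-1/2}\begin{bmatrix}-\frac12e^{-1/2}&-2e^{-2}\\ \frac18e^{-1/2}&2e^{-2}\end{bmatrix}.$$
Both blocks are invertible. For small $\tau$, the iteration $\theta\leftarrow\mathcal A^{-1}((c_0-\nu,c_1,c_2,c_3)-\mathcal Q(\theta))$ is a contraction on a ball of radius $O(\tau)$. If $c_2=c_3=0$, it preserves $\theta_3=\theta_4=0$. □

Taking $c_0=c_2=c_3=0$ gives maps $T_0,T_+,T_-$ that fix zero and have slopes $1,\lambda,\lambda^{-1}$ there. A register that is not being updated follows $T_0$.

*Lemma 3:* There is $r_0>0$ such that, for every $l\ge0$ and complex $z$, the following hold.

1) If $|z|\le r_0$, then $T_-^l(z)/z$ and $(T_-^l)'(z)$ both equal $\lambda^{-l}(1+O(|z|))$.
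2) If $\lambda^l|z|\le r_0$, then $T_+^l(z)/z$ and $(T_+^l)'(z)$ both equal $\lambda^{l}(1+O(\lambda^l|z|))$.

Each relative error is at most $1/2$.

*Proof:* A step taken at $z^{(k)}$ multiplies the value and the derivative by factors $\lambda^{\pm1}(1+O(|z^{(k)}|))$. As long as $|z^{(k)}|\le2\lambda^{\pm k}|z|$, the errors are bounded by a geometric series with the stated sum. For small $r_0$, this also closes the induction on $k$. □

### B. Executing a Program

A *program* acts on eight real variables, initially $(w_1,w_2,0,\dots,0)$. Each instruction has the form
$$w_i\leftarrow b_1w_jw_l+b_2w_j+b_3w_l+b_4,\tag{6}$$
with arbitrary indices and dyadic coefficients of modulus at most four. In this subsection, $C^1$ norms are taken over inputs $w\in[-1,1]^2$.

*Lemma 4:* From a function $g$ of size $p$, one can construct in polynomial time a program of length $S\ge p$ whose values are bounded by $2^S$ on $[-1,1]^2$ and whose output $P$ satisfies $\|P-g\|_{C^1}\le4^{-p}$.

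The proof is in the Appendix. We run this program at an exponentially small scale, where the remainder in (5) is negligible.

*Lemma 5:* Let $L=CS^2$ with $C$ a large integer, and let $\eta=\lambda^{-L}$. There is a sequence of $O(SL)$ register updates that starts from $z=\eta(w_1,w_2,0,\dots,0)$ and leaves $\eta\tilde P(w)$ in one register, with $\|\tilde P-P\|_{C^1}\le4^{-p}$. Every register has $C^1$ norm at most $\sqrt\eta$ throughout, and also during $L$ further steps of $T_0$.

*Proof:* Use three scratch variables and the identity $4w_jw_l=(w_j+w_l)^2-(w_j-w_l)^2$. Each instruction then becomes a bounded number of the following operations on 11 variables, where $j\ne i$ and $|b|\le4$:
$$w_i\leftarrow0,\qquad w_i\leftarrow w_i+bw_j,\qquad w_i\leftarrow w_i+b,\qquad w_i\leftarrow w_j^2 .$$
On real inputs, all values are bounded by some $B=2^{O(S)}$. Represent $w_i$ by $z_i=\eta w_i$, and allow complex values $|w_i|\le3B$.

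*Reset.* Apply $T_-$ for $L$ steps. This leaves $z_i=O(\eta^2B)$.

*Addition.* Use $n_0=\lceil4/\tau\rceil$ steps of (5), with $c_2=b/n_0$ or $c_0=\eta b/n_0$ and the other coefficients zero. The error is $O(\eta^2B^2)$.

*Squaring.* First apply $T_-$ for $2L$ steps, so that $z_i=O(\eta^3B)$. Meanwhile $z_j$ follows $T_0$ and becomes $\eta w_j+O(L\eta^2B^2)$. Fix $l_0$ with $\lambda^{-l_0}\le\tau$. One step with $c_3=\lambda^{-l_0}$ and $c_0=c_1=c_2=0$ gives
$$z_i=\lambda^{-l_0}\eta^2w_j^2+O(L\eta^3B^3).$$
By Lemma 3, $L+l_0$ steps of $T_+$ turn this into $\eta w_j^2+O(L\eta^2B^4)$.

In every case, idle registers change by $O(L\eta^2B^2)$ and all registers remain $O(\eta B^2)$. Each operation is thus performed with error $O(L\eta B^4)$ in the variables $w$.

The exact operations are $O(B)$-Lipschitz on the polydisc of radius $3B$. On a complex neighborhood of $[-1,1]^2$ of radius $2^{-O(S^2)}$, their values therefore stay below $2B$. By induction, the simulated values differ from them by at most $2^{O(S^2)}L\eta$ there.

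All these functions are holomorphic. Cauchy's estimate bounds $\|\tilde P-P\|_{C^1}$ by $2^{O(S^2)}L\eta$, and the $C^1$ norm of each register by $2^{O(S^2)}\eta$. The constants in the exponents do not depend on $L$, so a large $C$ proves the claims. □

### C. Realization by a GP Posterior

*Lemma 6:* For each large $H$, there is a polynomial-time computable $\nu\in[\sigma^2,\sigma^2+\sigma^4]$ with the following property. Let the drifts in (4) be trigonometric polynomials with frequencies in $\{-2,\dots,2\}^d$, polynomial-time computable coefficients $O(\tau)$, and the symmetries of Section IV-A. Suppose that $\Sigma_k\preceq HI$ for all $U$, and let $\hat J$ be the belief cost of (4).

Then one can construct in polynomial time a $\delta$-regular instance with
$$|J-\hat J|\le2^{-H}\ \text{ for }\|U\|_\infty\le H^2,\qquad\|\nabla J-\nabla\hat J\|\le2^{-H}\ \text{ for }\|U\|_\infty\le1 .$$
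Its belief maps preserve the set of beliefs with zero mean and diagonal covariance.

*Proof:* Put $M=H^2$, $h=1/M$, $W=2M^{d+2}$, and $X=h\mathbb Z^d\cap[-W,W]^d$. The set $X$ has polynomially many points. Define $\nu=\sigma^2+s^2(0)$, which does not depend on the targets.

*Posterior variance.* We have
$$s^2(\tilde x)=\min_{b\in\mathbb R^X}\big[1-2b^{\mathsf T}\mathsf k_{\tilde x}+b^{\mathsf T}(K+\sigma^2I)b\big].\tag{7}$$
Weights $1/H$ on the points $he_1,\dots,Hhe_1$ give $s^2(0)\le H^{-2}+\sigma^2/H\le\sigma^4$.

Let $s_\infty^2$ be the same minimum over $\ell^2(h\mathbb Z^d)$. The corresponding Gram operator $K_\infty$ has norm at most $Ch^{-d}$. The function $s_\infty^2$ is $h\mathbb Z^d$-periodic and entire. It is bounded by $Ch^{-d}$ on $\|\operatorname{Im}\tilde x\|_\infty\le1$, since $\|\mathsf k_{\tilde x}\|^2\le Ch^{-d}$ there. Its $j$th Fourier coefficient is therefore at most $Ch^{-d}e^{-2\pi\|j\|_1/h}$. So $s^2_\infty$ is constant on $\mathbb R^d$ up to $CM^de^{-2\pi M}$.

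To pass to $X$, we use the conjugation argument of Combes and Thomas [12]. Fix $\|\tilde x\|_\infty\le W/2$, and let $b^*=(K_\infty+\sigma^2I)^{-1}\mathsf k_{\tilde x}$. Let $E$ be diagonal, with entry $\exp(\epsilon\min\{\|y-\tilde x\|,W/2\})$ at the lattice point $y$. The absolute row and column sums of $EK_\infty E^{-1}-K_\infty$ are at most
$$\sum_{y\in h\mathbb Z^d}e^{-\|y\|^2/2}(e^{\epsilon\|y\|}-1)\le C\epsilon h^{-d}.$$
For $\epsilon=ch^d$, this is at most $\sigma^2/2$. It follows that
$$\|Eb^*\|\le2\sigma^{-2}\|E\mathsf k_{\tilde x}\|\le Ch^{-d/2}.$$
The part of $b^*$ outside $X$ thus has norm at most $Ch^{-d/2}e^{-cM^2}$. Inserting the truncation of $b^*$ into (7) gives $0\le s^2-s_\infty^2\le Ch^{-2d}e^{-cM^2}$. Hence
$$|\sigma^2+s^2(\tilde x)-\nu|\le2^{-M}\qquad\text{for }\|\tilde x\|_\infty\le W/2.\tag{8}$$

*Posterior mean.* Take $a=4Me_{12}$, so that the twelfth coordinate of (1) serves as a clock. Obtain $\check f_k$ from $\hat f_k$ by multiplying the coefficient of frequency $\omega$ by $(2\pi)^{-d/2}e^{\|\omega\|^2/2}$. Poisson summation gives
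$$h^d\sum_{y\in h\mathbb Z^d}\mathsf k(\tilde x,y)\check f_k(y)=\hat f_k(\tilde x)+O(e^{-M^2}).$$

For $y\in X$, set $\alpha_y=h^d\check f_k(y)$ if $y^{12}-4M(k-1)\in[-2M,2M)$ for some $1\le k<H$. Otherwise set $\alpha_y=0$. Choose the targets
$$Y=\mathbf 1a^{\mathsf T}+(K+\sigma^2I)\alpha .$$
Then $f=\sum_y\alpha_y\mathsf k(\cdot,y)$. Since $\alpha_y=O(\tau)h^d$, this function and its derivatives up to order five are $O(\tau)$. The instance is therefore $\delta$-regular for small $\tau$.

Lattice points at distance at least $M$ contribute $O(e^{-M^2/4})$ to these sums. In the coordinates of (2), we obtain
$$\|f_k-\hat f_k\|\le2^{-M}\qquad\text{for }\|x\|_\infty,\|u\|_\infty\le M.\tag{9}$$
These bounds survive rounding the targets to $M^2$ bits, because $K+\sigma^2I\succeq\sigma^2I$.

Round consistently under the 11 coordinate reflections. The model is then equivariant under these reflections, and the twelfth component of $f$ vanishes. This proves the last claim of the lemma.

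*Costs.* Each belief of (4) has mass at most $24e^{-H^3/2}$ outside $\|x\|_\infty\le M$. By (8), (9), and the Cauchy–Schwarz inequality, the two belief maps differ at such a belief by at most $CH2^{-M}$. Lemma 1 then gives $|J-\hat J|\le\Lambda2^{-M}$ for $\|U\|_\infty\le M$, with $\Lambda=2^{CH\log H}$.

The same lemma gives $\|\nabla^2(J-\hat J)\|\le\Lambda$. A difference quotient with increment $2^{-M/2}$ bounds each partial derivative of $J-\hat J$ by $3\Lambda2^{-M/2}$ on $\|U\|_\infty\le1$. Since $M=H^2$, both estimates follow. □

### D. Encoding a Function in the Cost

*Theorem 1:* From a function $g$ of size $p$, one can construct in polynomial time a $\delta$-regular model, a horizon $p\le H\le\operatorname{poly}(p)$, and a time $k_0$ such that, for every admissible $\rho$,
$$J(U)=J_0+\rho\|U\|^2+e(u^1)+e(u^2)+\Psi\big(g(\psi(u^1),\psi(u^2))\big)+r(U).\tag{10}$$
Here $(u^1,u^2)=u_{k_0}$, $J_0$ does not depend on $U$, and the following hold.

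1) The functions $\psi,e,\Psi$ vanish at zero. On $[-1,1]$, their first derivatives lie in $[c,C]$, their second derivatives are bounded by $C$, and $|\Psi|\le1/8$.
2) On $\mathbb R$, we have $|\psi|\le1$, $|e'|\le C$, and $|e|\le\Psi(1/2)/8$. The function $\psi$ is computable in polynomial time.
3) We have $|r|\le C2^{-p}$ for $\|U\|_\infty\le H^2$, and $\|\nabla r\|\le C2^{-p}$ for $\|U\|_\infty\le1$.
4) If $J(U)\le J(0)$, then $\rho\|U\|^2<1$.

*Proof:* We assemble (4) in four phases.

*Initialization.* After $1/\sigma^2$ steps with zero drift, every variance equals $v=\nu/\sigma^2\in[1,1+\sigma^2]$. One step with drift $\theta\sin x^i$ sets all registers exactly to zero, since
$$v+\nu+2\theta ve^{-v/2}+\theta^2\,\mathbb E\sin^2x^i=1$$
has a root $\theta=O(\tau)$. Call the resulting time $k_0$.

*Input.* At time $k_0$, add $\beta\sin u^i\sin x^i$ to the drift $\phi$ of $T_0$ for $i=1,2$, where $0<\beta\le\tau$ is a constant. Register $i$ becomes $T_{\rm in}(u^i)$, where, for standard normal $x$,
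$$T_{\rm in}(v)=2\beta\sin v\;\mathbb E[(x+\phi(x))\sin x]+\beta^2\sin^2v\;\mathbb E\sin^2x .$$
Thus $T_{\rm in}'(v)=2\beta\cos v\,(e^{-1/2}+O(\tau))$. Apply $T_-$ to both registers for $L$ steps, and define
$$\psi=\eta^{-1}T_-^L\circ T_{\rm in},\qquad e=\sum_{l=0}^LT_-^l\circ T_{\rm in}.$$
This phase adds $e(u^1)+e(u^2)$ to the cost, apart from a constant.

*Computation.* Apply Lemmas 4 and 5 with $w=(\psi(u^1),\psi(u^2))$.

*Output.* Apply $T_+$ to the output register for $L-l_1$ steps, where $l_1$ is a constant. This register adds $\Psi(\tilde P(w))$ to the cost, where
$$\Psi(y)=\sum_{l=1}^{L-l_1}T_+^l(\eta y).$$

Choose $l_1$ large and then $\beta$ small. Lemma 3 applies to $\Psi$ on the disc $|y|\le2$, and to $\psi$ and $e$ on the strip $|\operatorname{Im}v|\le1$. Summing geometric series gives parts 1 and 2, with Cauchy's estimate for the second derivatives. We also record
$$\Psi'(0)=\lambda^{1-l_1}/\tau+o(1),\qquad\psi'(0)=2\beta(e^{-1/2}+O(\tau)).\tag{11}$$

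The remaining register contributions have total $C^1$ norm $O(SL\sqrt\eta)\le2^{-p}$. Since $|g|\le1/2$ and $\nabla g$ is $2^p$-Lipschitz, we have $\|\nabla g\|\le2^p$. Replacing $\Psi(\tilde P)$ by $\Psi(g)$ therefore costs at most $C2^{-p}$ in $C^1$.

The horizon $H=O(SL)$ does not depend on $\nu$. The first 11 variances stay below 2, and the twelfth stays below $H$. Lemma 6 now gives (10) and part 3.

Finally, $J(U)\le J(0)\le12H^2+1$ implies $\|U\|\le4H$. So (10) applies with a small remainder, and gives $\rho\|U\|^2\le\frac1{32}+\frac14+o(1)<1$. □

## V. Lower Bounds for Trajectory Optimization

### A. Computational Complexity

*Theorem 2:* For every $\delta\in(0,1]$, there are a fixed $\sigma>0$ and a constant $c>0$ such that the following hold for $\delta$-regular instances.

1) BELIEF-STATIONARY is PLS-complete. It is PLS-hard both for $\rho=1$ and for $\rho=H^5$.
2) For $\rho=H^5$, finding $U$ with $J(U)\le\min J+c$ is NP-hard.
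3) For $\rho=H^5$ and arbitrarily large $H$, the cost $J$ can have at least $2^{H^c}$ local minima separated by barriers of height $c$.

For $\rho=H^5$ and large $H$, the exact cost $J^\circ$ is strongly convex with condition number at most three.

*Proof:* The last statement is Proposition 1.

*PLS-hardness.* Take an instance of Fact 1 of length $N_0$, padded so that $N_0$ is large. We may assume $\epsilon_0\le B_0$. Put
$$b=\lceil\log_2(2B_0/\epsilon_0)\rceil+N_0,\qquad g(w)=\frac{G(2^bw)}{2B_0}.$$
This function has size $\operatorname{poly}(N_0)$, so Theorem 1 applies.

Let $U$ solve BELIEF-STATIONARY, and let $w=(\psi(u^1),\psi(u^2))$. By Theorem 1, $\rho\|U\|^2<1$. Differentiate (10) in $u_{k_0}$. Since $\Psi'$ and $\psi'$ are bounded below,
$$\|\nabla g(w)\|\le C(1+\sqrt\rho)\le CH^3 .$$
Consequently,
$$\|\nabla G(2^bw)\|\le CH^32^{-N_0}\epsilon_0\le\epsilon_0/2.$$
Computing $2^bw$ to within $\epsilon_0/(2L_0)$ solves the original instance.

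*Membership.* Let $\Lambda=2^{O(H\log H)}$ bound $\|\nabla^2J\|$. The belief maps have closed forms involving exponentials, determinants, and inverses of positive definite matrices [2]. By Lemma 1, both $J$ and its difference-quotient gradient can be computed to polynomially many bits in polynomial time. Let $\tilde J$ approximate $J$ to within $1/(100\Lambda)$.

Use a dyadic grid fine enough that $U-\nabla J(U)/\Lambda$ can be computed on it with error at most $1/(10\Lambda)$. The feasible points are zero and the grid points with $\tilde J(U)\le\tilde J(0)-1/(4\Lambda)$. They satisfy $J(U)\le J(0)\le CH^3$, so they have polynomial bit length.

Allow the rounded gradient step whenever it lowers $\tilde J$ by at least $1/(4\Lambda)$. If $\|\nabla J(U)\|>1$, the step lowers $J$ by at least $0.495/\Lambda$ and is allowed. Every local optimum of this PLS problem therefore solves BELIEF-STATIONARY.

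*Global minimization.* Given a Boolean formula on $q$ variables, identify assignments with integers $0\le j<2^q$. Pad with unused variables so that the formula has length $\operatorname{poly}(q)$. Set
$$g(w)=-\frac12\sum_{j\text{ satisfying}}\big(1-4(4^qw_1-j)^2\big)_+^2 .$$
At most one term is nonzero at any point, so $g$ has size $\operatorname{poly}(q)$.

The center of each well is attained with $|u^1|\le C2^{-q}$ and all other controls zero. There, $J=J_0-\Delta+o(1)$, where $\Delta=-\Psi(-1/2)\ge c$. On the other hand,
$$\rho\|U\|^2+e(u^1)+e(u^2)\ge-C/\rho=-o(1)$$
for all $U$.

If the formula is satisfiable, any $U$ within $\Delta/2$ of the minimum has $\|U\|_\infty\le H^2$. By (10), it must have $g(w)\le-c$. Rounding $4^qw_1$ then yields a satisfying assignment. This proves part 2.

*Local minima.* Let every assignment be satisfying. For each $j$, consider the set where $|4^q\psi(u^1)-j|\le1/2$ and $\rho\|U\|^2\le1$. On its boundary, $J\ge J_0-o(1)$, while its interior contains a point with $J=J_0-\Delta+o(1)$. The interiors are disjoint. This gives $2^q$ local minima, and $q\ge H^c$. □

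*Remark 2:* Unless every PLS problem has a polynomial-time algorithm, part 1 excludes a polynomial running time for every deterministic descent method on (3). This includes DDP with second derivatives of the belief dynamics. The hardness proof also works with gradient tolerance $2^{H^c}$ for small $c$, since then $2^{H^c}\le2^{N_0/2}$.

### B. Iteration Count of PDDP

We now consider PDDP with the belief coordinates $(\mu,\operatorname{vec}\Sigma)$ and the first-order dynamics expansion of [1]. The line search tries $\varepsilon=1,\frac12,\frac14,\dots$. It accepts the first value that satisfies the sufficient decrease condition [1, eq. (43)], with parameter $0<\kappa\le0.01$.

*Theorem 3:* With $\delta$ and $\sigma$ as above, there are $c>0$ and $\delta$-regular models with arbitrarily large horizons $H$, and with $\operatorname{poly}(H)$ training points, for which the following holds. For every power of two $\rho\in[1,H^6]$, PDDP started at $U=0$ has $\|\nabla J\|\ge c$ during its first $2^{H^c}$ iterations.

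*Proof:* We first show that PDDP is gradient descent on the instances of Theorem 1. Let $\mathcal D$ be the space of belief variations with $\delta\mu=0$ and diagonal $\delta\Sigma$. By Lemma 6, the Jacobian $\mathcal F_k^b$ preserves $\mathcal D$, and the range of $\mathcal F_k^u$ lies in $\mathcal D$. The Hessian of the state cost annihilates $\mathcal D$.

Backward induction in [1, eqs. (28), (31)] gives $V_k^{bb}\mathcal D=0$, $Q_k^{uu}=2\rho I$, $Q_k^{ub}=0$, and $Q_k^u=\nabla_{u_k}J$. A trial point is therefore $U-t\nabla J$, where $t=\varepsilon/(2\rho)$ is a power of two. It is accepted if $J$ decreases by at least $\kappa t\|\nabla J\|^2$.

We now force these steps to zigzag. Apply Theorem 1 to
$$g(w)=\tfrac12\chi\big(\Omega(w_1+1/\Omega)^2\big),\qquad\chi(y)=\frac y{1+y},$$
with an integer $\Omega=\Theta(2^{p/4})$. Put $\Omega'=\Psi'(0)\psi'(0)^2\Omega$. By (11) and the smallness of $\tau$, we can choose $\Omega$ in advance so that $\Omega'$ is within 1% of $3/2$ times a power of two. Note that $\rho=\Omega^{o(1)}$ and that $r$ and $\nabla r$ are $O(\Omega^{-4})$.

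The terms of (10) that involve $u^1$ and $u^2$, apart from $r$, are $J_1(u^1)+J_2(u^2)$, where
$$J_2(v)=\rho v^2+e(v),\qquad J_1(v)=J_2(v)+\Psi(g(\psi(v),0)).$$
Let $\gamma=e'(0)\ge c$. Theorem 1 gives the following estimates for $|v|\le1$.

a) We have $J_1(0)=O(1/\Omega)$ and $\gamma\le J_1'(0)\le C$. For $|v|\le\Omega^{-2/3}$, we have $J_1''(v)=(1+o(1))\Omega'$.

b) For $C/\Omega\le|v|\le\Omega^{-1/4}$, we have $J_1(v)\ge c\min\{\Omega v^2,1\}$, because the last term of $J_1$ dominates $|e(v)|\le C|v|$.

c) For $|v|\ge\Omega^{-1/4}$, we have $J_1(v)\ge\frac34\Psi(1/2)$, because $g=\frac12-o(1)$ there.

Write $D=J_1'(u^1)$ at the current iterate. We claim that, for the first $\Omega^{1/4}$ iterations, $|D|\ge\gamma/3$ and each accepted step has $t\le C_1/\Omega$, for a large constant $C_1$. Initially $D\ge\gamma$.

Assume that the claim has held so far. Then $u^2=O(\Omega^{-3/4})$ and $J_2'(u^2)=\gamma+o(1)$. The controls at other times are $O(\Omega^{-4})$. Since $J$ has decreased, $J_1(u^1)\le O(\Omega^{-3/4})$, and b) and c) give $u^1=O(\Omega^{-7/8})$. By a),
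$$|u^1|\le C|D|/\Omega,\qquad J_1(u^1)\le CD^2/\Omega=o(1),$$
with $C$ independent of $C_1$.

Consider a trial step $t>C_1/\Omega$. If it leaves $\rho\|U\|^2<1$, it is rejected by Theorem 1. Otherwise it moves $u^1$ to a point $v$ with $t|D|/2\le|v|\le1$. It lowers $J_2$ by at most $\min\{Ct,\Psi(1/2)/8+o(1)\}$. If $|v|\ge\Omega^{-1/4}$, it is rejected by c). If not, then $t=O(\Omega^{-1/4})$, and b) shows that $J_1$ rises by at least
$$c\min\{\Omega t^2D^2,1\}-CD^2/\Omega.$$
For large $C_1$, this exceeds the decrease of all other terms. Thus every such step is rejected.

For $1/\Omega'\le t\le C_1/\Omega$, put $\vartheta=t\Omega'$. By a), the change in cost and the new value of $D$ are
$$\Delta J=-t\big[(1-\vartheta/2)D^2+\gamma^2+o(D^2)\big],\qquad D^+=(1-\vartheta+o(1))D .$$
Up to 1%, the available values of $\vartheta$ are $\dots,6,3,\frac32$. The value near $\frac32$ always passes the test. If a larger value is accepted, then $|D^+|\ge|D|$. Otherwise the value near 3 was rejected, which forces $|D|\ge\gamma$ and hence $|D^+|\ge\gamma/3$. This proves the claim.

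It follows that $\|\nabla J\|\ge\gamma/2$ for $\Omega^{1/4}\ge2^{H^c}$ iterations. □

### C. Relation to Existing Works

Convergence results for DDP after [1] include those of Roulet *et al.* [6] and Xu and Shames [7]. The global rates in [6] assume surjective linearized dynamics, which our belief systems do not have. The smoothness bounds in [6] grow exponentially with the horizon for expanding dynamics. Theorem 3 shows that superpolynomial growth occurs in the iteration count of PDDP even when the exact stochastic objective is well conditioned.

The closest complexity results concern general functions given by circuits or Turing machines. They cover constrained first-order points [13], unconstrained stationary points [8], and constrained second-order points [14]. We use [8] as the source of hardness. Our contribution is to transfer it to moment-matched costs of fixed-dimensional GP models, whose dynamics have small derivatives and whose exact costs are tractable.

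Inaccurate predictions from moment matching are documented in [15]. Its neglect of correlations between GP evaluations is studied in [16], and approximation error bounds appear in [17] and [18]. Those works concern prediction accuracy. Our comparison is with the Markov model (1), so the separation is due to the Gaussian approximation alone.

Several ingredients have earlier sources. Storing bits in real variables is classical [19], [20], as is error correction by analytic maps [21]. The use of shifted copies to handle unreliable bit extraction is related to the averaging device of [22]. Variance recursions for Gaussian inputs are familiar from wide neural networks [23]. Noise is known to limit the computational power of analog systems [24], [25]. Lemma 5 shows that the moment-matched description of a noisy system can nevertheless run arbitrary programs of polynomial length.

## VI. Discussion and Conclusion

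The convergence guarantee of PDDP cannot be strengthened to an iteration bound polynomial in the horizon under the line search considered here. Subject to the hardness of PLS, changing the descent method does not give a polynomial running time either. The exact cost admits a polynomial sampling guarantee on the same models. In the worst case, therefore, moment matching makes optimization harder.

Our training sets are constructed grids whose size is a polynomial of high degree, and the hyperparameters are fixed rather than fitted. The results do not predict behavior on typical robot data. They concern stationarity and global minimization, and do not prevent early termination when the improvement per iteration is small. We have not determined the smallest state dimension for which hardness holds, or the best exponent $c$ in Theorem 3.

## Appendix: Proof of Lemma 4

Each block below has polynomial length and keeps its values bounded by $2^{\operatorname{poly}}$. Large coefficients are produced by repeated doubling. Padding the final program gives the bound $2^S$.

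*1) Cosines.* Let $|y|\le2^n$, and let $\tilde\pi$ be a dyadic approximation of $\pi$. Start from $1-(\tilde\pi y)^22^{-2t-1}$ and apply $v\mapsto2v^2-1$ a total of $t$ times. The result is
$$\cos\big(2^{t+1}\arcsin(\tilde\pi y2^{-t-1})\big)\in[-1,1].$$
With $t$ and the precision of $\tilde\pi$ of order $n+m$, this is within $2^{-m}$ of $\cos\pi y$ in $C^1$. A shift gives sines.

*2) Sharpening.* The odd map $\zeta(v)=(3v-v^3)/2$ preserves $[-1,1]$ and has derivative $\frac32(1-v^2)$. It satisfies $\zeta(v)\ge\frac{11}8v$ on $[0,\frac12]$, and $1-\zeta(v)\le\frac32(1-v)^2$ on $[\frac12,1]$.

For $t=\log_2m+O(1)$, the iterate $\zeta^t$ is therefore within $2^{-m}$ of the sign function in $C^1$ on $\frac12\le|v|\le1$. Its derivative is at most $(3/2)^t\le Cm$ on all of $[-1,1]$.

*3) Reading a bit.* Suppose that $y\ge0$ has distance at least $1/8$ from $\mathbb Z$. Then $|\sin(\pi y/2^j)|\ge2^{-j-2}$, and the sine is positive exactly when bit $j$ of $\lfloor y\rfloor$ is zero.

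Compute this sine, apply $\zeta$ a total of $O(j+m)$ times, and apply $v\mapsto(1-v)/2$. This returns the bit to within $2^{-m}$. Without the distance assumption, the output still lies in $[0,1]$.

*4) Boolean circuits.* Consider a NAND circuit with $n$ nodes, whose inputs are bits of $\lfloor y_1\rfloor$ and $\lfloor y_2\rfloor$. Call $y$ *good* if both coordinates have distance at least $1/8$ from $\mathbb Z$.

Store the computed node values $b_j\in[0,1]$ in one variable as $\frac12+\sum_j2^jb_j$. To evaluate a gate, read its two inputs $b,b'$ and add the appropriate power of two times $1-bb'$. Use reading accuracy $2^{-n-4}$. For good $y$, induction shows that the stored number stays within $1/8$ of the correct half-integer, so every read is accurate.

For all $y$ in the input range, the output lies in $[0,1]$. Its gradient is at most $2^{\operatorname{poly}}$ by the chain rule. A final sharpening makes the output error at most $2^{-m}$, in both value and gradient, at good points.

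*5) Interpolation.* Let $q=4p$. For $\iota\in\{0,1\}^2$, put $y^\iota=2^q(w+\mathbf 1)+\iota/2$. From $\lfloor y^\iota\rfloor$, a circuit of polynomial size computes binary approximations to the coefficients of the tangent plane of $g$ at the corner of the current cell. Represent each coefficient as a difference of two nonnegative binary numbers.

Substituting the bits computed in step 4 gives a polynomial $P_\iota(w)$. When $y^\iota$ is good,
$$|P_\iota-g|\le C2^{p-2q},\qquad\|\nabla P_\iota-\nabla g\|\le C2^{p-q}.$$
On the whole square, $\|P_\iota\|_{C^1}\le2^{m_1}$ for some $m_1=\operatorname{poly}(p)$ with $m_1\ge p+q$.

Now apply step 2 with $m=5m_1$. Using the computed cosine, define
$$\omega_0(y)=\tfrac12\big(1-\zeta^t(\cos2\pi y)\big),\qquad\omega_1=1-\omega_0,$$
$$\omega_\iota(w)=\prod_{i=1}^2\omega_{\iota_i}\big(2^q(w_i+1)\big),\qquad P=\sum_\iota\omega_\iota P_\iota .$$
The weights lie in $[0,1]$, sum exactly to one, and have gradients bounded by $Cm_12^q$. If $y^\iota$ is not good, then $\omega_\iota$ and its gradient are at most $Cm_12^{q-5m_1}$.

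In the identity $P-g=\sum_\iota\omega_\iota(P_\iota-g)$, each good term has value and gradient at most $Cm_12^{p-q}$. Each other term has value and gradient at most $Cm_12^{q-4m_1}$. Hence
$$\|P-g\|_{C^1}\le Cm_12^{-3p}\le4^{-p}.$$

Finally, $P$ is a sum of polynomially many terms. Each is a product of a signed power of two, one computed bit, two one-dimensional weights, and one of $1,w_1,w_2$. Compute these terms one at a time. Two input variables, one accumulator, one memory variable, and four work variables suffice. □
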